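# Why-Provenance for Regular Path Queries Has No Dichotomy Unless ETH Fails

Claude

*Autonomous unpublished manuscript*

## Abstract

The why-provenance of an answer to a Datalog query consists of the sets of facts that form the leaves of its proof trees. Calautti, Livshits, Pieris and Schneider showed that recognizing such a set is in NP for every fixed query and NP-hard for some, and they asked for a dichotomy. We show that, under the Exponential Time Hypothesis (ETH), there is no PTIME versus NP-complete dichotomy even for regular path queries. The witness is one short regular expression over three labels. Its why-provenance can be recognized in time $n^{O(\log n)}$ and, under ETH, not in time $n^{o(\log n)}$. It belongs to a family of queries built from finite groups in which, under ETH, tractability is equivalent to nilpotency. If path queries may also test node labels, then PTIME ≠ NP suffices to rule out a dichotomy and to make tractability undecidable, for both arbitrary and unambiguous proof trees. These results carry over to Datalog queries that are at once linear, monadic and guarded.

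## 1 Introduction

Why-provenance explains a query answer by the sets of database facts from which it can be derived (Buneman, Khanna, and Tan 2001). For a Datalog query $Q$, these are the leaf sets of the proof trees of the answer. Calautti et al. (2023) studied the problem Why-Provenance$[Q]$ of recognizing them. They proved that it is always in NP, that it is NP-hard for some linear query, and that it is in $\mathrm{AC}^0$ for non-recursive queries. They obtained the same bounds for unambiguous proof trees, and proposed a dichotomy theorem as the next goal. Later work has examined minimal explanations and multiplicities (Calautti et al. 2024) and diverse explanations (Calautti, Milani, and Pieris 2026).

Datalog can simulate computations, so the natural place to seek a dichotomy is a restricted fragment, such as linear chain, monadic or guarded Datalog. Regular path queries (RPQs) are a test case for all of these. For an RPQ, the problem asks whether a graph has a walk that matches a fixed regular expression and uses every edge *at least* once. When every edge, or every node, may be used *at most* once, a complete classification is known: each RPQ is in $\mathrm{AC}^0$, NL-complete or NP-complete (Martens, Niewerth, and Popp 2023; Bagan, Bonifati, and Groz 2013).

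***Main Research Question:*** *Does why-provenance admit a PTIME versus NP-complete dichotomy at least for path queries?*

**Our Contribution.** Under ETH, it does not. Take the textbook expression $(0+1(01^*0)^*1)^*$ for the binary multiples of three, insert a letter $c$ after each digit, and allow leading $c$'s:
$$L_\star \;=\; c^*\,\big(0c+1c\,(0c\,(1c)^*\,0c)^*\,1c\big)^*.$$
We prove the following.

- Why-provenance for $L_\star$ is decidable in time $n^{O(\log n)}$. Under ETH, the exponent is optimal up to a constant factor, and the problem is neither in PTIME nor NP-hard (Theorem 1).
- Replace the multiples of three by any group language. Under ETH, the problem is then in PTIME exactly when the syntactic group is nilpotent. It is NP-complete when the group is not solvable (Theorem 2).
- RPQs that also test node labels realize SAT with any monotone, efficiently computable amount of padding, for both arbitrary and unambiguous proof trees (Theorem 9). If PTIME ≠ NP, they therefore have intermediate cases, and their tractability is undecidable (Corollary 10). In contrast, containment and boundedness are decidable for all of monadic Datalog (Cosmadakis et al. 1988).

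The first two results use programs over groups. The commutator constructions and the lower bounds for AND come from Barrington (1989) and Barrington, Straubing, and Thérien (1990). Barrington et al. (2000) turned such lower bounds into satisfiability algorithms. Brakensiek, Gopi, and Guruswami (2019) showed that 2SAT with an *abelian* group constraint is tractable. Their algorithm for Horn formulas, which follows Nägele, Sudakov, and Zenklusen (2018), enumerates small seeds and propagates them, as ours does. Idziak, Kawałek, and Krzaczkowski (2020) obtained algebraic intermediate problems from ETH together with an unproved circuit lower bound. We need no such second hypothesis, because covering walks combine a group constraint with 2SAT. This combination is already hard for $S_3$, where the required lower bound is a theorem.

The third result uses Impagliazzo's padding proof of Ladner's theorem (Ladner 1975; Downey and Fortnow 2003). It also uses the strategy of neutralizing malformed inputs, familiar from Feder and Vardi (1998).

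Full proofs are given in the appendix.

## 2 Preliminaries

**Datalog.** A database is a finite set of facts. A *proof tree* of a fact, w.r.t. a database $D$ and a Datalog program, is a finite tree labeled by facts. Its root carries the given fact, its leaves carry facts of $D$, and each inner node forms an instance of a rule together with its children. Its *support* is the set of its leaf labels. It is *unambiguous* if equally labeled nodes have isomorphic subtrees.

**Path Queries.** We view binary predicates as edge labels and unary predicates as node labels. Consider a finite automaton with transitions $(p,a,Y,q)$, where $a$ is an edge label and $Y$ is a set of node labels, called the *test*. It defines the linear Datalog query with the rules
$$
\begin{aligned}
P_q(x,y) &\ \text{:--}\ a(x,y),\,Y(y) && \text{for each } (p,a,Y,q) \text{ with } p \text{ initial},\\
P_q(x,y) &\ \text{:--}\ P_p(x,z),\,a(z,y),\,Y(y) && \text{for each } (p,a,Y,q),\\
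\mathrm{Ans}(x,y) &\ \text{:--}\ P_q(x,y) && \text{for each final } q.
\end{aligned}
$$
Here $Y(y)$ lists the atoms $U(y)$ with $U\in Y$, and rules that can never fire are omitted. We call this an *RPQ with node tests*, and an *RPQ* if all tests are empty.

**Complexity Assumptions.** ETH states that, for some $\varepsilon>0$, 3SAT with $N$ variables cannot be solved in time $O(2^{\varepsilon N})$. By Impagliazzo, Paturi, and Zane (2001), it excludes time $2^{o(N)}$ for 3-colorability of $N$-vertex graphs, and time $2^{o(k)}$ for 3SAT with $k$ literal occurrences. Reductions are polynomial-time many-one unless stated otherwise.

## 3 Why-Provenance for Path Queries

Whether $D'\subseteq D$ is the support of a proof tree does not depend on the facts outside $D'$. We may therefore take $D'=D$.

> **PROBLEM:** Why-Provenance$[Q]$
>
> **INPUT:** A database $D$ and constants $s,t$ occurring in $D$.
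>
> **QUESTION:** Is $D$ the support of a proof tree of $\mathrm{Ans}(s,t)$?

The problem Why-Provenance$_{\mathsf{UN}}[Q]$ asks for an unambiguous tree. Both problems are in NP for every Datalog query (Calautti et al. 2023). We write $n$ for the input size.

For a path query, the proof trees of $\mathrm{Ans}(s,t)$ correspond to the accepting runs along non-empty walks from $s$ to $t$ in which all tests succeed. The support consists of the edges traversed and the unary facts tested. A run *covers* $D$ if its support is $D$. Its tree is unambiguous exactly when no pair of a state and a constant is entered twice. For an RPQ, Why-Provenance$[Q]$ depends only on the language of the automaton.

There is also a monadic variant of each path query. Drop the first argument of every intensional predicate, and add an atom $\mathrm{Start}(x)$ to the first kind of rule. The result is linear, monadic and guarded, and every support contains exactly one Start fact. Its why-provenance problems are thus equivalent to the original ones, and all our results transfer to it.

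## 4 Data Complexity for Regular Path Queries

Let $Q_\star$ be an RPQ with language $L_\star$.

**Theorem 1.** *Why-Provenance$[Q_\star]$ is decidable in time $n^{O(\log n)}$. Under ETH, it is not decidable in time $n^{o(\log n)}$, and it is not NP-hard, even under polynomial-time Turing reductions.*

We derive this from a more general statement. Let $K\subseteq A^*$ be a non-empty regular language whose syntactic monoid is a group $G$. Let $h:A^*\to G$ be the syntactic morphism, and let $F=h(K)$. For a letter $c\notin A$, let $Q_K$ be an RPQ with language
$$c^*\cdot\{a_1c\,a_2c\cdots a_rc \mid a_1a_2\cdots a_r\in K\}.$$

**Theorem 2.** *The following hold for Why-Provenance$[Q_K]$.*

1. *If $G$ is nilpotent, it is in PTIME.*
2. *If $G$ is not nilpotent, it is not decidable in time $n^{o(\log n)}$ unless ETH fails.*
3. *If $G\cong S_3$, it is decidable in time $n^{O(\log n)}$.*
4. *If $G$ is not solvable, it is NP-complete.*

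For the multiples of three, a digit $a$ acts on the residues modulo 3 by $r\mapsto -r+a$. These two maps generate $S_3$, so items (2) and (3) apply to $Q_\star$. NP-hardness would put 3SAT in time $n^{O(\log n)}$, contradicting ETH. Hence Theorem 2 implies Theorem 1.

### 4.1 From Walks to Selections

We first isolate the combinatorial problem behind $Q_K$.

**Definition 3 (Selection Problem).** An instance of Select$[G,F]$ consists of:

- disjoint non-empty finite sets $E_1,\dots,E_q$;
- a non-empty set $W(e)\subseteq G$ for each of their elements $e$;
- a family of *demands*, which are subsets of $\bigcup_i E_i$ of size one or two.

A *selection* $X$ picks one element $X_i$ from each $E_i$. It is *feasible* if it meets every demand. It is *good* if it is feasible and $W(X_1)\cdots W(X_q)$ meets $F$. The question is whether a good selection exists.

An instance is *binary* if all sets $E_i$ and all demands have size two, and each $W(e)$ is a singleton $\{w(e)\}$. ∎

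**Lemma 4.** *From an instance of Why-Provenance$[Q_K]$ one can compute, in polynomial time, a list of instances of Select$[G,F]$ such that the former is positive iff one of the latter is.*

**Lemma 5.** *Select$[G,F]$ on binary instances reduces to Why-Provenance$[Q_K]$.*

The second part of a covering walk must traverse every edge with a label in $A$. This fixes its route through the strongly connected components of an auxiliary graph, up to one choice of arc between consecutive components. The $c$-edges that it misses must lie on the first part of the walk, and this is a condition on pairs of edges.

### 4.2 Upper Bounds

A *program of length $q$* over Boolean variables $y_1,\dots,y_k$ is a sequence of $q$ instructions $(j,g^0,g^1)$ with $1\le j\le k$ and $g^0,g^1\in G$. Such an instruction yields $g^0$ if $y_j=0$ and $g^1$ if $y_j=1$. The output is the product of the yields, in order. The program *computes* $\mathrm{AND}_k$ if its output lies in $F$ exactly on the all-ones input. Let $\kappa(q)$ be the largest $k$ for which some program of length $q$ computes $\mathrm{AND}_k$, or $0$ if there is none.

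**Lemma 6.** *Given an instance of Select$[G,F]$ with $q$ sets and an integer $k\ge\kappa(q)$, the instance can be decided in time $n^{k+O(1)}$.*

The next bounds are essentially those of Barrington, Straubing, and Thérien (1990). We include a short proof.

**Lemma 7.** *If $G$ is nilpotent, then $\kappa$ is bounded. If $G\cong S_3$, then $2^{\kappa(q)}\le 14q^2$ for all $q\ge1$.*

Items (1) and (3) of Theorem 2 follow from Lemmas 4, 6 and 7.

### 4.3 Lower Bounds

The NP-complete problem Multicolored-Clique takes a graph whose vertex set $V$ is partitioned into non-empty parts $V_1,\dots,V_k$. It asks for a clique with one vertex in each part.

**Lemma 8.** *Multicolored-Clique can be reduced to binary instances of Select$[G,F]$ in time $2^{O(k)}|V|^{O(1)}$ if $G$ is not nilpotent, and in polynomial time if $G$ is not solvable.*

Together with Lemma 5, this gives item (4).

For item (2), take a graph with $N$ vertices and split its vertex set into at most $\lceil\sqrt N\rceil$ blocks of size at most $\lceil\sqrt N\rceil$. Let $V_i$ be the set of proper 3-colorings of block $i$, and reject if it is empty. Join colorings of two different blocks if their union is proper. Multicolored cliques then correspond to proper 3-colorings of the graph. Lemmas 8 and 5 produce an equivalent instance of Why-Provenance$[Q_K]$ in time $2^{O(\sqrt N)}$. An algorithm running in time $n^{o(\log n)}$ would thus decide 3-colorability in time $2^{o(N)}$.

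## 5 Node Tests and Unambiguous Proof Trees

With node tests, the complexity can be prescribed much more freely. A *clock* is a non-decreasing function $\tau:\mathbb N\to\mathbb N$ with $\tau(k)\ge k$, given by a machine that computes $\tau(k)$ in time polynomial in $\tau(k)$. For a CNF formula $\varphi$, let $\|\varphi\|$ be its number of literal occurrences. Define
$$\mathrm{SAT}_\tau=\{(\varphi,1^N)\mid \varphi\text{ is satisfiable and }\tau(\|\varphi\|)\le N\}.$$

**Theorem 9.** *From a clock $\tau$ one can compute an RPQ with node tests $Q$ such that Why-Provenance$[Q]$ and Why-Provenance$_{\mathsf{UN}}[Q]$ are both polynomial-time equivalent to $\mathrm{SAT}_\tau$.*

**Corollary 10.** *For RPQs with node tests, relative to either arbitrary or unambiguous proof trees, the following hold.*

1. *If PTIME ≠ NP, some query has a why-provenance problem that is neither in PTIME nor NP-complete.*
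2. *If PTIME ≠ NP, it is undecidable whether the why-provenance problem of a given query is in PTIME, and also whether it is NP-complete.*
3. *For each integer $d\ge2$, some query has a why-provenance problem that is decidable in time $2^{O(\log^d n)}$ and, under ETH, not in time $2^{o(\log^d n)}$.*

The difficulty is that a finite automaton can neither remember a constant nor measure padding. We overcome this in three steps.

• The ***first step*** uses the covering requirement to compare constants. Fix a finite set $\Lambda$ of *roles*. A *data word* is a non-empty sequence $\omega=(\rho_1,d_1)\cdots(\rho_\ell,d_\ell)$ of pairwise distinct pairs, each consisting of a role and a constant. A *pattern* is an existentially closed conjunction of atoms $\rho(x)$, $x<y$, $y=x+1$ and $x\sim y$ about positions. The atom $x\sim y$ says that the two positions carry the same constant.

Fix a regular language $B\subseteq(\Lambda\times\{0,1\})^*$. For a set $M$ of constants of $\omega$, call $(\omega,M)$ *solvable* if there are bits $b_i$ such that
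$$(\rho_1,b_1)\cdots(\rho_\ell,b_\ell)\in B\quad\text{and}\quad M=\{d_i\mid b_i=1\}.$$
For a finite set $\Pi$ of patterns, the problem Word$[B,\Pi]$ asks whether $\omega$ matches a pattern of $\Pi$ or $(\omega,M)$ is solvable.

**Lemma 11.** *From $B$ and $\Pi$ one can compute an RPQ with node tests $Q$ such that Word$[B,\Pi]$ reduces to both Why-Provenance$[Q]$ and Why-Provenance$_{\mathsf{UN}}[Q]$. Conversely, in polynomial time, an instance of either problem can be decided or turned into an equivalent instance of Word$[B,\Pi]$.*

• The ***second step*** chooses $B$ so that solvability expresses satisfiability. Our words are concatenations of three types of *cells*, recognizable from their roles:

- a *variable cell* is a header followed by any number of *out-ports*, each with sign $+$ or $-$;
- a *clause cell* is a header followed by any number of *in-ports*;
- a *wire cell* is an in-port followed by an out-port, and has one of finitely many *kinds*, recorded in both roles.

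The language $B$ consists of the concatenations of cells whose bits obey three rules. Headers have bit 0. In a variable cell, all ports with bit 1 have the same sign. In a clause cell or a wire cell, some port has bit 0.

Call $\omega$ *clean* if it is a concatenation of cells and no two in-ports, and no two out-ports, carry the same constant. An in-port and an out-port with the same constant are *partners*. A *wire* leads from a port of a variable cell, through wire cells, to a port of a clause cell, with each out-port being the partner of the next in-port. Distinct wires of a clean word are disjoint.

A clean word *represents* $\varphi$ if it has one cell for each variable and each clause, every port lies on a wire, and the wires correspond to the literal occurrences. That is, the wire of an occurrence joins a port of its variable, with the appropriate sign, to a port of its clause.

**Lemma 12.** *Given $(\omega,M)$ with $\omega$ clean and having $k$ wires, one can compute in polynomial time a CNF formula with at most $k$ literal occurrences that is satisfiable iff $(\omega,M)$ is solvable. If $\omega$ represents $\varphi$ and $M$ is the set of all constants of ports, then $(\omega,M)$ is solvable iff $\varphi$ is satisfiable.*

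• The ***third step*** enforces the padding. Forbidding patterns cannot make additional cells appear, so the padding has to be carried by the wires themselves.

**Lemma 13.** *From a clock $\tau$ one can compute a set of kinds and a finite set $\Pi$ of patterns with the following properties.*

1. *Every concatenation of cells that matches no pattern of $\Pi$ is clean. If it has $k\ge1$ wires, its length is at least $\tau(k)$.*
2. *Every CNF formula $\varphi$ is represented by a word that matches no pattern of $\Pi$. Such a word is computable in time polynomial in $|\varphi|+\tau(\|\varphi\|)$.*

## 6 Conclusions

Under ETH, no class of Datalog queries that contains the RPQs, or their monadic variants, has a PTIME versus NP-complete dichotomy for why-provenance. With node tests, the assumption PTIME ≠ NP suffices, and it also makes tractability undecidable.

For RPQs without node tests, our results concern arbitrary proof trees only. We do not know whether ETH can be replaced there by PTIME ≠ NP, or whether tractability is decidable. Theorem 2 also leaves open the exact complexity for general solvable groups. By Lemmas 4 and 6, any lower bound on the length of programs computing AND over such a group yields an algorithm.

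## A Data Complexity for Regular Path Queries

For a database $D$ over $A\cup\{c\}$, let $H$ be the directed multigraph with two nodes $v^0,v^1$ for each constant $v$ and the following arcs:

- a *letter arc* $u^0\to v^1$ of value $h(a)$ for each fact $a(u,v)$ with $a\in A$;
- an arc $u^1\to v^0$ of value $1$ for each fact $c(u,v)$.

We identify arcs with facts. The value of a walk is the ordered product of the values of its arcs.

An instance $(D,s,t)$ is positive iff, for some constant $m$, there are two possibly empty walks that together contain all facts:

- a walk $\Omega_1$ of $c$-edges from $s$ to $m$ in $D$;
- a walk $\Omega_2$ from $m^0$ to $t^0$ in $H$ whose value lies in $F$.

### A.1 Proof of Lemma 4

We produce at most one instance for each $m$. Discard $m$ if no $c$-walk leads from $s$ to $m$.

**The Sets.** The walk $\Omega_2$ must contain every letter arc. It alternates between letter arcs and $c$-arcs, beginning with a letter arc. Hence the nodes that it visits are exactly $t^0$ and the endpoints of the letter arcs. Let $C_0,\dots,C_q$ be the strongly connected components of $H$ that contain these nodes, in topological order. Let $E_i$ be the set of arcs from $C_{i-1}$ to $C_i$.

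The walk $\Omega_2$ must visit exactly these components, in this order, using one arc of each $E_i$. We therefore discard $m$ unless $m^0\in C_0$, $t^0\in C_q$, all $E_i$ are non-empty, and every letter arc lies inside some $C_i$ or belongs to some $E_i$.

**The Values.** Choose nodes $b_i\in C_i$ with $b_0=m^0$. For $y\in C_i$, let $\mathrm{In}(y)$ be the set of values of walks from $y$ to $b_i$, and $\mathrm{Out}(y)$ the set of values of walks from $b_i$ to $y$. These sets are computable by reachability in $H\times G$.

Any walk inside $C_i$ can be made to visit all nodes and arcs of $C_i$ without changing its endpoints or its value. To do so, insert $|G|$ copies of a closed walk through all of them. In particular, the values of the walks from $y$ to $y'$ in $C_i$ form exactly the set $\mathrm{In}(y)\,\mathrm{Out}(y')$.

For an arc $e:y\to y'$ in $E_i$ with value $g$, put $W(e)=\mathrm{Out}(y)\,g\,\mathrm{In}(y')$. Add a last set $E_{q+1}=\{*\}$ with $W(*)=\mathrm{Out}(t^0)$. For a selection $X$, the product $W(X_1)\cdots W(X_{q+1})$ is the set of values of the walks from $m^0$ to $t^0$ that use $X_1,\dots,X_q$. Each of these values is attained by such a walk that also contains all arcs inside the components $C_i$.

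**The Demands.** Call a fact *outer* if it is not inside any $C_i$. Call two $c$-facts, possibly equal, *compatible* if some $c$-walk from $s$ to $m$ contains both.

Any set of pairwise compatible $c$-facts lies on a single such walk. Indeed, the relation "$e=f$, or a $c$-walk leads from the head of $e$ to the tail of $f$" is a total preorder on the set. We can therefore sort the facts and connect consecutive ones.

Create the demand $\{e\}$ for each outer letter arc $e$. Create the demand $\{e,f\}\cap\bigcup_iE_i$ for each incompatible pair $e,f$ of outer $c$-facts. Discard $m$ if a demand is empty.

The outer facts used by $\Omega_2$ are exactly the selected arcs. So a selection is feasible iff all remaining outer facts are $c$-facts that can be placed on one walk $\Omega_1$. Thus suitable walks $\Omega_1,\Omega_2$ exist for $m$ iff there is a good selection. ∎

### A.2 Proof of Lemma 5

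Consider a binary instance with sets $E_1,\dots,E_q$.

**Branches and Slots.** We build an acyclic graph $\Gamma$ of $c$-edges. It has vertices $s=v_0,v_1,\dots,v_q$ and $m$, and the edge $(v_q,m)$. For each $e\in E_i$, it has a path from $v_{i-1}$ to $v_i$ through fresh inner vertices, called the *branch* of $e$.

We designate pairs of weighted edges $S_1,\dots,S_p$, called *slots*:

- For $E_i=\{e,e'\}$, the slot $S_i$ consists of an edge of weight $w(e')$ on the branch of $e$ and an edge of weight $w(e)$ on the branch of $e'$.
- For each demand $\{e,f\}$, a further slot consists of an edge on the branch of $e$ and an edge on the branch of $f$, both of weight $1$.

Make the branches long enough that all slot edges are distinct and join inner vertices of branches.

**Links.** A *link of value $g$* from a node $y$ of $H$ to a node $y'$ is built as follows. Choose a word $a_1\cdots a_r$ with $r\ge2$ and $h(a_1\cdots a_r)=g$. Add a path, through fresh constants, from the constant of $y$ to that of $y'$. Its label is $a_1ca_2\cdots ca_r$, preceded by $c$ if $y$ has superscript 1, and followed by $c$ if $y'$ has superscript 0. In $H$, this is a path from $y$ to $y'$ of value $g$.

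Take fresh constants $z_0,\dots,z_p$ and put $t=z_p$. To *attach $y$ to $z_j$ with potential $g$* is to add a link of value $g$ from $z_j^0$ to $y$ and a link of value $g^{-1}$ back. The database $D$ consists of $\Gamma$ and the following links.

- For an edge $(u,v)\in S_j$ of weight $g$, attach $u^1$ to $z_{j-1}$ with potential $g$, and attach $v^0$ to $z_j$ with potential $1$.
- For every other edge $(u,v)\ne(v_q,m)$ of $\Gamma$, attach $u^1$ and $v^0$ to $z_0$ with potential $1$, unless this has already been done.
- Add an *initial link* of value $1$ from $m^0$ to $z_0^0$.

No node is attached twice, because a slot edge is the only edge of $\Gamma$ that leaves its tail and the only one that enters its head.

**Correctness.** Let $C_j$ consist of $z_j^0$, the nodes attached to $z_j$, and the nodes on the attaching links. It is strongly connected. The only arcs not inside some $C_j$ are the arc $v_q^1\to m^0$, the arcs of the initial link, and the slot arcs. Both arcs of $S_j$ lead from $C_{j-1}$ to $C_j$.

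The potentials extend to a map $\pi:C_j\to G$ with $\pi(z_j^0)=1$ such that each arc $y\to y'$ inside $C_j$ has value $\pi(y)^{-1}\pi(y')$. A walk from $m^0$ to $t^0$ therefore uses exactly one arc of each slot, and its value is the ordered product of their weights. Any choice of slot arcs is possible, and the walk can traverse all arcs inside the $C_j$ as well.

In a covering, $\Omega_2$ contains the first arc of the initial link, since this is a letter arc. So it visits $m^0$. The only arc into $m^0$ comes from $v_q^1$, which has no incoming arc and cannot be the start of $\Omega_2$. Hence $\Omega_2$ starts at $m^0$, and $\Omega_1$ ends at $m$.

A $c$-edge that leaves $\Gamma$ enters a constant with no outgoing $c$-edge. Thus $\Omega_1$ stays in $\Gamma$, and its branches form a selection $X$.

The slot of a demand can be covered iff $X$ meets that demand. For $i\le q$, the walk $\Omega_2$ must take the edge of $S_i$ on the unselected branch, whose weight is $w(X_i)$. So $D$ can be covered iff some feasible selection satisfies $w(X_1)\cdots w(X_q)\in F$. ∎

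### A.3 Proof of Lemma 6

**The Algorithm.** First find a feasible selection $Y$, and reject if there is none. This is a 2SAT problem: choose at most one element from each $E_i$ so that all demands are met, and then complete the choice arbitrarily.

Next, try every way of changing $Y$ in at most $k$ coordinates. After each such change, repeat the following while some demand is missed. Take the element of that demand that does not belong to $Y$, and select it in its set $E_j$. Abandon the attempt if there is no such element, or if coordinate $j$ has already been changed. Accept if some attempt ends with a good selection.

The running time is $n^{k+O(1)}$, and acceptance is always correct.

**Completeness.** Let $X$ be a good selection for which $\Delta=\{i\mid X_i\ne Y_i\}$ is as small as possible. We may assume $\Delta\ne\emptyset$. For $S\subseteq\Delta$, let $X^S$ agree with $X$ on $S$ and with $Y$ elsewhere. For distinct $i,j\in\Delta$, draw an arc $i\to j$ if $\{Y_i,X_j\}$ is a demand.

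Every demand meets both $X$ and $Y$. Hence the demands missed by $X^S$ are exactly those of the form $\{Y_i,X_j\}$ with $i\in S$ and $j\in\Delta\setminus S$. In particular, $X^S$ is feasible iff no arc leaves $S$.

Let $Z_1,\dots,Z_r$ be the strongly connected components of this digraph that have no incoming arc. For $y\in\{0,1\}^r$, let $S(y)$ be obtained from $\Delta$ by removing each $Z_j$ with $y_j=0$. No arc leaves $S(y)$, so $X^{S(y)}$ is feasible. By the minimality of $\Delta$, it is good only for the all-ones vector.

Fix elements $w(e)\in W(e)$ such that $w(X_1)\cdots w(X_q)\in F$. Each factor of
$$w\big(X^{S(y)}_1\big)\cdots w\big(X^{S(y)}_q\big)$$
depends on at most one variable $y_j$. This is a program of length $q$ that computes $\mathrm{AND}_r$. Therefore $r\le\kappa(q)\le k$.

Consider the attempt that replaces $Y_i$ by $X_i$ for one index $i$ in each $Z_j$. By the description of the missed demands, the current selection always has the form $X^S$, and the attempt is never abandoned. It ends when no arc leaves $S$. Every index of $\Delta$ is reachable from one of the chosen indices, so it ends with $S=\Delta$, that is, with $X$. ∎

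### A.4 Proof of Lemma 7

Consider a program of length $q$ that computes $\mathrm{AND}_k$.

**The Group $S_3$.** View $S_3$ as the group of maps $r\mapsto\pm r+b$ on $\mathbb F_3$, composed from left to right. Encode the inputs as $y_j\in\{1,-1\}$, with $1$ for true.

Suppose that instruction $i$ reads $y_j$. It yields a map $r\mapsto\sigma_ir+b_i$, where $\sigma_i\in\{\pm1,\pm y_j\}$ and $b_i$ is an affine function of $y_j$. The output is the map $r\mapsto\sigma r+P$, where
$$\sigma=\prod_i\sigma_i,\qquad P=\sum_i b_i\prod_{l>i}\sigma_l.$$
Modulo $y_j^2=1$, the polynomial $\sigma$ has one monomial and $P$ has at most $2q$.

The indicator function of $F$ is an $\mathbb F_3$-linear combination of the terms $\sigma^aP^b$ with $a\le1$ and $b\le2$. As a function of $y$, it thus has at most $2(1+2q+4q^2)\le14q^2$ monomials. But its unique multilinear representation is $\prod_j(1+y_j)/2$, which has $2^k$ monomials.

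**Nilpotent Groups.** Now $G$ is the direct product of its Sylow subgroups $G_p$. The augmentation ideal $I_p$ of $\mathbb F_p[G_p]$ is nilpotent and has dimension less than $|G|$, so $I_p^{|G|}=0$.

Put $x_j=1-y_j\in\{0,1\}$. In $\mathbb F_p[G_p]$, the $p$-component of an instruction has the form $g+x_j(g'-g)$ with $g'-g\in I_p$. Let $f_p(T)$ be the $p$-component of the output when $T=\{j\mid x_j=1\}$. Expanding the product gives
$$f_p(T)=\sum_{J\subseteq T,\ |J|<|G|}\gamma_{p,J},$$
with coefficients $\gamma_{p,J}\in\mathbb F_p[G_p]$ that do not depend on $T$.

Color each $J$ with $|J|<|G|$ by the tuple $(\gamma_{p,J})_p$. If $k$ exceeds a bound depending only on $G$, Ramsey's theorem gives a set $T$ of size $m=|G|!$ within which the color depends only on $|J|$. For $1\le j<|G|$, the number $\binom mj=\frac mj\binom{m-1}{j-1}$ is divisible by $|G|$. Hence $f_p(T)=f_p(\emptyset)$ for every $p$, and the program does not compute $\mathrm{AND}_k$. ∎

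### A.5 Proof of Lemma 8

**A Commutator Word.** We need a group word $\theta(x_1,\dots,x_k)$ that equals $1$ whenever some $x_i=1$, together with elements $g_i$ such that $g=\theta(g_1,\dots,g_k)\ne1$.

If $G$ is not nilpotent, take $\theta=[\cdots[[x_1,x_2],x_3],\dots,x_k]$, which has length $2^{O(k)}$. Its values generate a term of the lower central series, and this term is non-trivial. Exhaustive search finds the $g_i$ in time $2^{O(k)}$.

If $G$ is not solvable, first make $k$ a power of two, say $2^d$, by adding parts that consist of one universal vertex. Take the balanced commutator of depth $d$, which has length $k^2$. Its values generate the $d$-th derived subgroup, which is non-trivial. We find the $g_i$ in polynomial time by computing the attainable values, with witnesses, level by level.

Since $G$ is the syntactic group and $g\ne1$, there is $\alpha\in G$ for which the sets $\{\beta\mid\alpha\beta\in F\}$ and $\{\beta\mid\alpha g\beta\in F\}$ differ. Both have $|F|$ elements. So we can choose $\beta$ with $\alpha g\beta\in F$ and $\alpha\beta\notin F$.

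**The Instance.** Go through the letters of $\theta$ from left to right. For a letter $x_i^{\pm1}$ and each $v\in V_i$, create a set $E=\{\mathrm{on}_E,\mathrm{off}_E\}$ *owned by* $v$, whose elements have the weights $g_i^{\pm1}$ and $1$, respectively. Multiply both weights of the first set by $\alpha$ on the left, and both weights of the last set by $\beta$ on the right.

For every ordered pair of distinct sets $E,E'$ with owners $v,v'$, add:

- the demand $\{\mathrm{on}_E,\mathrm{off}_{E'}\}$ if $v=v'$;
- the demand $\{\mathrm{off}_E,\mathrm{off}_{E'}\}$ if $v\ne v'$ and they are non-adjacent or lie in the same part.

Feasible selections correspond to cliques with at most one vertex in each part. The product of such a selection is $\alpha\,\theta(x_1,\dots,x_k)\,\beta$, where $x_i=g_i$ if the clique meets $V_i$ and $x_i=1$ otherwise. It lies in $F$ iff the clique meets every part. ∎

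## B Node Tests and Unambiguous Proof Trees

### B.1 Proof of Lemma 11

**The Encoding.** Let $r$ bound the number of $\sim$-atoms in a pattern, and let $\circ$ be a new role. The edge labels are $E_{\rho\rho'}$ for $\rho\in\Lambda\cup\{\circ\}$ and $\rho'\in\Lambda$. The node labels are $\mathrm{Mark}$ and $U^j_\rho$ for $\rho\in\Lambda$ and $0\le j\le r$.

Given $(\omega,M)$ and any constant $s$, put $(\rho_0,d_0)=(\circ,s)$ and $t=d_\ell$. The database $D(\omega,M)$ consists of the facts
$$E_{\rho_{i-1}\rho_i}(d_{i-1},d_i),\qquad U^j_{\rho_i}(d_i),\qquad \mathrm{Mark}(d)$$
for $1\le i\le\ell$, $0\le j\le r$ and $d\in M$.

**The Query.** Every state has a role. The initial states have role $\circ$ and no incoming transitions. A transition from role $\rho$ to role $\rho'$ reads $E_{\rho\rho'}$. The *default test* on entering role $\rho$ is $\{U^0_\rho,\dots,U^r_\rho\}$. The automaton is the disjoint union of the following components.

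- The *main component* guesses bits and checks membership in $B$. It performs the default tests, and it also tests Mark exactly where the bit is 1.
- Each pattern has a *pattern component*. It guesses positions for the variables, along with their roles, and checks all atoms other than the $\sim$-atoms. This is a regular condition. It may test Mark anywhere. It performs the default tests with the following change. If the $j$-th $\sim$-atom ($j\ge1$) is $x\sim y$, the two positions differ, and $x$ has role $\rho$, then $U^j_\rho$ is tested at $y$ and not at $x$.
- Let $b$ bound the number of states introduced so far. The *escape component* has states $(\rho,i,f)$ with $\rho\in\Lambda$, $1\le i\le b$ and a flag $f\in\{0,1\}$, and an initial state with flag 0. The states with flag 1 are final. It may move from any of its states to any $(\rho,i,f)$, with any test that contains no $U^0_{\rho'}$ for $\rho'\ne\rho$. However, a move that raises the flag from 0 to 1 must not test $U^0_\rho$.

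**Encoded Inputs.** The pairs in $\omega$ are distinct. A run that covers $D(\omega,M)$ therefore follows $\omega$ once from beginning to end, and its tree is unambiguous.

The main component can cover the database iff $(\omega,M)$ is solvable. The escape component cannot cover it, since it skips a fact $U^0_\rho(d)$ that can be tested nowhere else.

In a pattern component, a fact $U^j_\rho(d_x)$ skipped at $x$ can only be tested at $y$, which requires $d_x=d_y$. Conversely, if all these equalities hold, then all tests succeed and all facts can be covered. So some pattern component can cover the database iff $\omega$ matches a pattern. This gives the first reduction.

**Arbitrary Inputs.** Given $(D,s,t)$, let $H$ be the digraph with an arc $(\rho,u)\to(\rho',v)$ for each fact $E_{\rho\rho'}(u,v)$, and with no isolated nodes. A node is *inner* if its role lies in $\Lambda$. A *tour* is a walk from $(\circ,s)$ to an inner node $(\rho,t)$ that contains all arcs. Every covering run follows a tour.

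We reject unless both of the following necessary conditions hold:

- every unary fact concerns the constant of an inner node;
- $U^0_\rho(v)\in D$ only if $(\rho,v)$ is a node of $H$.

Call a tour *slack* if it repeats a node, or if $U^0_\rho(v)\notin D$ for some inner node $(\rho,v)$.

*Claim.* The escape component can cover $D$ along any slack tour. It can do so unambiguously if the tour visits each node at most $2b$ times.

To see this, test all permitted unary facts on $v$ at the first visit of $(\rho,v)$, and test nothing at later visits. This covers all unary facts. By slackness, some position after the start tests no $U^0$-fact. Let $p$ be the last such position.

Assign flag 1 to $p$ and to all later positions. Assign flag 0 to the earlier positions that test a $U^0$-fact. Any choice of the remaining flags gives an accepting run.

Each position after $p$ is the only visit of its node. Hence at most two visits of any node have prescribed flags, and if there are two, their flags differ. So up to $2b$ visits can be given distinct states. This proves the claim.

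*Case 1: $H$ has a cycle.* Every tour is slack. For arbitrary trees, the answer is positive iff a tour exists. For unambiguous trees, it is positive iff some tour visits each node at most $2b$ times. This bound is necessary because each component has at most $2b$ states of each role.

Both conditions are decidable in polynomial time. By Euler's theorem, a tour with a given last node exists iff $H$ is weakly connected and has an integer flow of value one from $(\circ,s)$ to that node, with at least one unit on every arc. The bound on visits is a capacity on the inflow of each node.

*Case 2: $H$ is acyclic.* Reject unless $H$ is a single path that forms a tour. Accept if this tour is slack. Otherwise, the escape component cannot cover $D$, and the path spells a data word $\omega$. Let $M=\{v\mid\mathrm{Mark}(v)\in D\}$.

If $D=D(\omega,M)$, output $(\omega,M)$. If not, the main component cannot cover $D$ either. We then decide the instance by trying the polynomially many placements of the variables of each pattern, testing Mark wherever it holds. All runs in Case 2 are unambiguous. ∎

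### B.2 Proof of Lemma 12

Call a constant *marked* if it lies in $M$. If some marked constant is on no port, the instance is unsolvable, and we output the empty clause. Otherwise, note that $B$ is closed under turning bits from 1 to 0. So $(\omega,M)$ is solvable iff some choice of bits allowed by $B$ gives every marked constant a port with bit 1.

Associate a literal or a truth value $[p]$ with each port $p$:

- For an out-port of the cell of a variable $x$, it is $x$ or $\neg x$, according to the sign.
- For an out-port of a wire cell, it is $[p']$, where $p'$ is the in-port of that cell.
- For an in-port with an unmarked constant, it is *true*.
- For an in-port with a marked constant, it is $[p']$ if the port has a partner $p'$, and *false* otherwise.

If this recursion does not terminate at $p$, let $[p]$ be *true*. All the equations above remain valid.

For each clause cell, let $\psi$ contain the disjunction of $[p]$ over its ports. For each out-port $p$ that has a marked constant and no partner, let $\psi$ contain the unit clause $[p]$.

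Suppose that an assignment satisfies $\psi$. Give each out-port the value of $[p]$ as its bit, and each in-port the opposite value. These bits are allowed by $B$. A marked constant on two ports gets bit 1 at one of them, since both have the same $[p]$. A marked constant on a single in-port gets bit 1 since $[p]$ is false. On a single out-port, it gets bit 1 by the unit clause.

Conversely, take suitable bits. Make a variable true iff one of its positive ports has bit 1. By induction along the recursion, $[p]$ is true at every out-port with bit 1 and at every in-port with bit 0. Hence $\psi$ is satisfied.

Finally, eliminate the unit clauses of the out-ports by substitution, and simplify the truth values away. Output the empty clause if a contradiction arises. Each remaining literal occurrence belongs to a clause port at the end of a wire, so at most $k$ remain.

If $\omega$ represents $\varphi$ and all constants of ports are marked, then $\psi$ is $\varphi$. ∎

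### B.3 Proof of Lemma 13

**Traces.** Take a deterministic one-tape machine that, on input $1^j$, halts after at least $\tau(j)$ moves and at most polynomially many in $\tau(j)$. It computes $\tau(j)$ and then counts up to it. We write configurations as words padded with blanks $\square$, and use $\dashv$ as a delimiter.

A *step* writes one symbol, and it either reads one symbol or is *idle*. A *trace* is a sequence of steps of the following form.

- It begins with idle steps that write $q_01^j\square\cdots\square\dashv$, where $q_0$ is the initial state and $j\ge1$. We call $j$ its *index*. The first $j+1$ steps are its *counting steps*.
- It continues with rows. A row reads $C\dashv$ while writing $C'\dashv$, where $C$ and $C'$ are configurations of equal length and $C'$ is the successor of $C$.
- The last configuration written is halting.

We flag the first step, the counting steps and the last counting step. The flagged traces form a regular language. Fix an automaton for it.

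A trace is *faithful* if the word that it reads is a prefix of the word that it writes. In a faithful trace, each row reads the configuration written just before it. A faithful trace of index $j$ therefore has at least $\tau(j)$ steps. Conversely, such a trace can be computed in time polynomial in $\tau(j)$.

**Kinds and Patterns.** For each transition of the trace automaton there are three kinds: *counter*, *write* and *read*. We first forbid two in-ports, or two out-ports, with the same constant. This gives cleanness. Next we forbid all partnerships except the following:

- from a variable port to a counter cell whose transition leaves the initial state;
- from a counter cell to a write cell, or from a write cell to a read cell, of the same transition;
- from a read cell to a counter cell whose transition starts where that of the read cell ends;
- from a read cell whose transition enters a final state to a clause port.

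The cells of a wire are then $c_1w_1r_1\cdots c_\ell w_\ell r_\ell$, and they spell a trace.

In any data word, a counter cell, a write cell and a read cell joined by partners form a step $n$. We denote these cells by $c_n,w_n,r_n$. We write $n^+$ for the step that follows $n$ through a partnership. Cells are compared by their position in the word.

We impose the following conditions on all steps $m,n$, not necessarily on the same wire, for which all the steps mentioned exist.

- **(T1)** If $n$ is a first step, then $w_n<r_n<w_{n^+}$.
- **(T2)** If $w_m<r_n<w_{m^+}$ and $n^+$ is idle, then $w_m<r_{n^+}<w_{m^+}$.
- **(T3)** If $w_m<r_n<w_{m^+}$ and $n^+$ reads $a$, then $m$ writes $a$ and $w_{m^+}<r_{n^+}<w_{m^{++}}$.
- **(C1)** If $m$ and $n$ are first steps, then $c_m<c_{n^+}$.
- **(C2)** If $c_m<c_n$, and $m^+$ and $n^+$ are counting steps, then $c_{m^+}<c_{n^+}$.
- **(C3)** If $m$ and $n^+$ are last counting steps and $c_m<c_{n^+}$, then $c_m<c_n$.

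A violation concerns a bounded number of positions, described by their roles, adjacency, shared constants and order. The negation of $x<y$ splits into the case $y<x$ and the case where the two variables are identified. Hence finitely many patterns describe all violations. This completes $\Pi$.

**Proof of Item (1).** Consider a wire with $\ell$ steps. We show by induction on $n$ that, if exactly $i$ of its first $n$ steps read a symbol, then
$$w_{i+1}<r_n<w_{i+2}.\tag{$*$}$$
The base case is (T1), and an idle step is handled by (T2).

If step $n+1$ reads, then $\ell\ge i+3$, because the first two steps are idle. So (T3) applies with $m=i+1$. It preserves $(*)$, and it shows that the $(i+1)$-st symbol read equals the $(i+1)$-st symbol written. Hence every wire spells a faithful trace.

Now suppose that two distinct wires have the same index $j$. Let $c_1,\dots,c_{j+1}$ and $c'_1,\dots,c'_{j+1}$ be the counter cells of their counting steps, named so that $c_{j+1}<c'_{j+1}$. By (C1), we have $c'_1<c_2$. Repeated use of (C2) gives $c'_j<c_{j+1}$. But (C3) gives $c_{j+1}<c'_j$, a contradiction.

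Among $k$ wires, one therefore has index $j\ge k$. It has at least $\tau(j)\ge\tau(k)$ steps.

**Proof of Item (2).** Number the literal occurrences of $\varphi$ from 1 to $k$, and give occurrence $j$ a wire that spells a faithful trace of index $j$. Use a fresh constant for each header and for each pair of partners. Arrange the cells as follows.

- First come the variable cells and the clause cells.
- Next come all counter cells. The counter cell of step $n$ of wire $j$ is placed according to the lexicographic order of the pairs $(n,j)$.
- Finally, each wire gets its own interval. It contains the write cells of the wire in order, with each read cell inserted in the gap prescribed by $(*)$.

Condition (T1) holds by construction. The premise $w_m<r_n<w_{m^+}$ holds only within one wire and for the gap prescribed by $(*)$, so faithfulness gives (T2) and (T3).

Conditions (C1) and (C2) follow from the lexicographic order. For (C3), if $(j+1,j)<(j'+1,j')$, then $j<j'$, and hence $(j+1,j)<(j',j')$.

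The time bound follows from the monotonicity of $\tau$. ∎

### B.4 Proof of Theorem 9

Take the kinds and $\Pi$ from Lemma 13, and $B$ as in Section 5. By Lemma 11, it suffices to show that Word$[B,\Pi]$ is equivalent to $\mathrm{SAT}_\tau$. Whenever an answer is found directly, we output a fixed positive or negative instance.

Consider $(\omega,M)$. If $\omega$ matches a pattern, the answer is positive. Otherwise, if $\omega$ is not a concatenation of cells, the answer is negative. In the remaining case, Lemma 12 gives a formula $\varphi$ that is satisfiable iff $(\omega,M)$ is solvable. Lemma 13 gives $\tau(\|\varphi\|)\le N$ for $N=\max(|\omega|,\tau(0))$. We output $(\varphi,1^N)$.

Conversely, consider $(\varphi,1^N)$. We check whether $\tau(\|\varphi\|)\le N$ by running the machine for $\tau$ for polynomially many steps in $N$. If the check fails, we replace $\varphi$ by a fixed unsatisfiable formula. We then output the word of Lemma 13(2), with all constants of ports marked. Correctness follows from Lemma 12. ∎

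### B.5 Proof of Corollary 10

**Proof of Item (1).** We adapt Impagliazzo's padding argument. Let $M_1,M_2,\dots$ be a standard enumeration of deterministic machines in which each machine occurs infinitely often. Put $\lambda(k)=\lfloor\log\log(k+4)\rfloor$ and $\tau(0)=0$.

For $k\ge1$, let $\eta(k)$ be the least $i\le\lambda(k)$ such that $M_i$ decides the satisfiability of every CNF formula $\varphi$ with $|\varphi|<\lambda(k)$ within $(|\varphi|+\tau(\|\varphi\|)+2)^i$ steps. If there is no such $i$, let $\eta(k)=\lambda(k)+1$. Put $\tau(k)=k^{\eta(k)}$.

This recursion uses only smaller arguments, and direct simulation computes $\eta(k)$ in time polynomial in $k$. An index that fails for $k$ fails for all larger arguments, so $\eta$ is non-decreasing. Hence $\tau$ is a clock.

Assume PTIME ≠ NP. If $\eta$ were bounded, it would eventually equal some $i$. Then $\tau$ would be polynomially bounded, and $M_i$ would decide SAT in polynomial time. So $\eta$ tends to infinity.

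If $\mathrm{SAT}_\tau$ were in PTIME, satisfiability would be decidable in time polynomial in $|\varphi|+\tau(\|\varphi\|)$. Some index would then never fail, and $\eta$ would be bounded.

Suppose that SAT reduces to $\mathrm{SAT}_\tau$, and let $(\psi,1^N)$ be the image of a formula of length $n$. If $\tau(\|\psi\|)>N$, that formula is unsatisfiable. Otherwise $\tau(\|\psi\|)\le n^{O(1)}$, and so $\|\psi\|\le n^{o(1)}$. After renaming variables and removing repeated clauses, $\psi$ has length less than $n$ for all large $n$. Iterating the reduction decides SAT in polynomial time, a contradiction. Theorem 9 now gives the required query.

**Proof of Item (2).** Given a Turing machine, let $T\in\mathbb N\cup\{\infty\}$ be its running time on the empty input. The function $\tau(k)=k+2^{\min(k,T)}$ is a clock, computed by simulating $k$ steps.

If $T=\infty$, exhaustive search puts $\mathrm{SAT}_\tau$ in PTIME. If $T<\infty$, then $\tau$ is linearly bounded and $\mathrm{SAT}_\tau$ is NP-complete. The construction in Theorem 9 is effective. So if PTIME ≠ NP, an algorithm for either property would solve the halting problem.

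**Proof of Item (3).** Take $\tau(k)=k+2^{\lceil k^{1/d}\rceil}$. An instance with $\tau(\|\varphi\|)\le N$ has at most $\log^dN$ variables, so exhaustive search gives the upper bound. An algorithm running in time $2^{o(\log^dn)}$ would decide 3SAT with $k$ literal occurrences in time $2^{o(k)}$, contradicting ETH. Both bounds are preserved by polynomial-time equivalence. ∎
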